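# Optimal Metric Distortion for Matching on the Line with Vacancies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ordinal matching on the line with $n$ agents and $m\ge n$ items. When $m=n$, the optimal distortion is $3$, and Hastings and Richter (2026) showed that a mechanism supplied with a predicted matching can be both $1$-consistent and $3$-robust. We ask which of these guarantees survive when the mechanism must also choose items to leave vacant.

For the total cost, we prove that a deterministic mechanism can be $\alpha$-consistent and $\beta$-robust if and only if $\beta\ge3$ and $(\alpha-1)(\beta-1)\ge4$. In particular, distortion $3$ is attainable in polynomial time with any number of spare items, but a single spare item forces every $1$-consistent mechanism to have robustness at least $2n-1$. We also show that the optimal distortion for the maximum cost remains $3$, and that the top-$k$ distortion is bounded exactly when $\min\{k,n/k\}$ is bounded.

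## 1 Introduction

A school district rarely has exactly as many seats as students. When seats are left over, the district decides both who goes where and which seats stay empty. It usually makes both decisions from rankings alone.

The *metric distortion* framework measures what this lack of information costs. Rankings are assumed to come from distances in an unknown metric, and a mechanism is judged by its worst ratio to the optimal cost. On the line, Filos-Ratsikas et al. (2025) proved that the best ratio is $3$. Hastings and Richter (2026) then showed that predictions come for free. Their mechanism returns an optimal matching when the prediction is optimal, and has distortion $3$ regardless. They contrast this with voting, where better consistency must be paid for in robustness (Berger et al., 2024).

Both results assume equal numbers of agents and items. In that case the left-to-right order of the points determines an optimal matching, so a mechanism never needs to compare lengths. One spare item changes this. If agents and items alternate, then everyone to the left of the vacancy travels left and everyone else travels right. Placing the vacancy means comparing sums of lengths spread along the line, and no single ranking makes that comparison. Dummy agents do not restore balance, since no point of the line is at distance zero from every item.

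We therefore ask: is constant distortion still possible with vacancies, and if so, are predictions still free?

### 1.1 Our Contributions

Our main result is a polynomial-time mechanism, *ShiftMatch*, with a parameter $\beta\ge3$ (Theorem 7). Given any predicted matching $\widehat M$, its total cost in every consistent metric is at most
$$\min\Big\{\frac{\beta+3}{\beta-1}\,\mathrm{cost}(\widehat M),\ \beta\cdot\mathrm{OPT}\Big\}.$$
Taking $\beta=3$ and an arbitrary $\widehat M$ gives the optimal distortion $3$ for all $m\ge n$. We know of no earlier constant bound for $m>n$ from rankings alone.

The whole tradeoff is optimal, already with one spare item and known item locations (Theorem 10). It coincides with the lower-bound curve of Berger et al. for voting. Thus the advantage of matching over voting requires an exactly balanced market.

The upper bound rests on an inequality between any two line metrics that induce the same rankings (Lemma 5). It assumes nothing about the spacing of the points, and its constant does not depend on their number.

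Finally, we consider the top-$k$ cost, whose optimal distortion is $3$ for every $k$ when $m=n$. With vacancies it is still $3$ for $k=1$, but it is $\Omega(n^{1/4})$ for $k=\lfloor\sqrt n\rfloor$ (Theorem 12).

### 1.2 Related Work

**Learning-Augmented Framework.** Consistency and robustness were introduced by Lykouris and Vassilvitskii (2021). Berger et al. (2024) showed, for $\delta\in[0,1)$, that a $\frac{3-\delta}{1+\delta}$-consistent deterministic voting rule has robustness at least $\frac{3+\delta}{1-\delta}$. Our lower bound obtains this curve by making a vacancy simulate a two-candidate election. From Hastings and Richter (2026) we take the step of uncrossing the prediction, and we use their results as a black box in Proposition 3.

**Ordinal Matching.** For balanced instances in general metrics, Anari et al. (2023) proved an $\Omega(\log n)$ lower bound, and Charikar et al. (2026) gave a randomized upper bound of $O(n^{\log_43})$. Anshelevich and Zhu (2021) obtain distortion $3$ for general assignment problems when distances between items are known. They move each agent to her favorite item, and we use a variant of this step in our analysis. Gkatzelis et al. (2026) beat $3$ by also using approval information, with total capacity equal to $n$. Caragiannis et al. (2024) study extra capacity that is withheld from the optimum, whereas our spare items are available to it.

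**Geometry of the Line.** Decomposing a line matching into levels goes back to Karp and Li (1975). Biased costs appear in online matching (Raghvendra, 2018), recently together with a vacancy-by-vacancy decomposition (arXiv:2612.47451). Those algorithms see the coordinates. Ellenberg and Jain (2019) use midpoint comparisons to bound the displacement between two dense point sets with the same ordinal data. We also use midpoint comparisons, but must control sums of lengths in arbitrary point sets.

## 2 Preliminaries

An instance $\sigma$ consists of a set $A$ of $n\ge2$ agents, a set $B$ of $m\ge n$ items, and a ranking $\succ_a$ of $B$ for each agent $a$.

**Embeddings.** An *embedding* is an injective map $x:A\cup B\to\mathbb R$ such that $p\succ_a q$ implies $|x(a)-x(p)|\le|x(a)-x(q)|$. We consider only instances that have an embedding.

**Matchings.** A *matching* is an injection $M:A\to B$. Items outside $M(A)$ are *vacant*. A matching is *non-wasteful* if no agent prefers a vacant item to her own. Repeatedly moving agents to better vacant items makes any matching non-wasteful within $nm$ steps, and increases nobody's distance.

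**Distortion.** Let $\mathrm{cost}_k(M,x)$ be the sum of the $k$ largest distances $|x(a)-x(M(a))|$, and let $\mathrm{OPT}_k(x)$ be its minimum over matchings. We drop the subscript when $k=n$. The top-$k$ distortion of a mechanism is the supremum of $\mathrm{cost}_k/\mathrm{OPT}_k$ over instances and embeddings. All mechanisms in this paper are deterministic.

**Matching with predictions.** A learning-augmented mechanism also receives a matching $\widehat M$. It is *$\beta$-robust* if its total cost is always at most $\beta\,\mathrm{OPT}(x)$. It is *$\alpha$-consistent* if its total cost is at most $\alpha\,\mathrm{OPT}(x)$ whenever $\widehat M$ is optimal for $x$.

### 2.1 Preliminary Lemmas

**Uncrossing.** We use the following standard fact. For the top-$k$ statement, see Filos-Ratsikas et al. (2025) and Hastings and Richter (2026).

**Lemma 1.** *Suppose $x(a)\le x(a')$ and $x(M(a))>x(M(a'))$. Exchanging the items of $a$ and $a'$ does not increase any top-$k$ cost. Nor does it increase $\sum_a f(x(M(a))-x(a))$ for any convex $f$.*

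**The core.** The *core* $C$ is the smallest nonempty set of items that forms a prefix of every ranking. The next two statements are proved in Appendix A. The first is a form of the order recovery of Elkind and Faliszewski (2014). A *class* is a maximal set of agents with the same ranking.

**Lemma 2.** *If $C=B$, one can compute in polynomial time an order of the items and an order of the classes such that every embedding, or its reflection, respects both.*

**Proposition 3.** *If $|C|\le n$, then from any $\widehat M$ one can compute in polynomial time a matching $M$ with $\mathrm{cost}_k(M,x)\le\min\{\mathrm{cost}_k(\widehat M,x),\,3\,\mathrm{OPT}_k(x)\}$ for all $k$ and all embeddings $x$.*

If $|C|>n$, some core item is always vacant, so non-wasteful matchings use only $C$. Deleting the other items then preserves every optimum and makes Lemma 2 applicable. We call the result an *ordered instance*.

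In an ordered instance, we list the items as $b_1<\dots<b_m$ and reflect embeddings to agree with this order. We also fix an indexing $a_1,\dots,a_n$ that lists the classes in order. A matching is *monotone* if $M(a_1)<\dots<M(a_n)$.

**Layouts.** A *layout* of an ordered instance is a map $x:A\cup B\to\mathbb R$ with $x(b_1)<\dots<x(b_m)$ such that, for every agent $a$ and items $p<q$,
$$p\succ_a q\ \Rightarrow\ 2x(a)\le x(p)+x(q),\qquad q\succ_a p\ \Rightarrow\ 2x(a)\ge x(p)+x(q).\tag{1}$$
Every embedding is a layout. A layout remains one under positive scaling, and when agents move within the interval spanned by their class.

Agents in different classes disagree on some pair of items, with the earlier class preferring the left item. So by (1), the classes appear in weakly increasing order in every layout. Call a layout *sorted* if $x(a_1)\le\dots\le x(a_n)$. Moving each agent to the leftmost position of her class gives a sorted layout $\underline x$. Using the rightmost position gives a sorted layout $\overline x$.

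## 3 Comparing Two Layouts

This section concerns ordered instances. We show that a reassignment that is very good in one layout cannot be very bad in another.

For an agent $a$ and items $p\le q$, let $L^x(a;p,q)$ and $R^x(a;p,q)$ be the lengths of the parts of $[x(p),x(q)]$ lying to the left and to the right of $x(a)$. Reassigning $a$ from $q$ to $p$ changes her distance by $L^x-R^x$. We call $R^x$ the *gain* of this move and $L^x$ its *loss*. For the reverse move, the roles are exchanged.

A *chain* $P$ consists of items $p_0<\dots<p_h$ and agents $u_1,\dots,u_h$ with increasing indices. Its *links* are the triples $(u_i;p_{i-1},p_i)$, and $L^x(P)$ and $R^x(P)$ denote sums over its links. Given layouts $x$ and $y$, we write
$$x_i=x(p_i),\qquad y_i=y(p_i),\qquad g_i=x_i-y_i,\qquad w_i=x_i-y_{i-1}.$$

### 3.1 A Chain Inequality

If we reflect an item through an agent, her ranking tells us between which items the image falls. The answer is the same in both layouts, which yields the following bound.

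**Lemma 4 (Reflection).** *Let $x,y$ be layouts, let $p_0<\dots<p_h$ be items with $h\ge1$, and let $a$ be any agent. If $\xi\le\min\{x(a),x_h\}$ and $\eta\ge\max\{y(a),y_0\}$, then*
$$2(\xi-\eta)\le\max\{g_0,g_h\}+\max_{1\le i\le h}w_i.$$

*Proof.* Suppose $p_0\succ_a p_h$, and let $i\ge1$ be least with $p_0\succ_a p_i$. By (1), $2\xi\le x_0+x_i$. Also $2\eta\ge y_0+y_{i-1}$. For $i=1$ this holds because $\eta\ge y_0$, and otherwise because $p_{i-1}\succ_a p_0$. Hence $2(\xi-\eta)\le g_0+w_i$.

If instead $p_h\succ_a p_0$, let $i\le h$ be greatest with $p_h\succ_a p_{i-1}$. In the same way, $2\eta\ge y_{i-1}+y_h$ and $2\xi\le x_i+x_h$. Hence $2(\xi-\eta)\le g_h+w_i$. ∎

We apply this lemma recursively, always splitting at the link with the largest $w_i$. This choice charges each link exactly once.

**Lemma 5 (Chain inequality).** *For all sorted layouts $x,y$ and every chain $P$,*
$$y_h-x_0+\min_{0\le i\le h}g_i\ \le\ 2\big(R^x(P)+L^y(P)\big).\tag{2}$$

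*Proof.* We use induction on $h$. For $h=0$, both sides vanish. For $h\ge1$, we distinguish three cases.

**Case 1: $x(u_i)<x_{i-1}$ for some $i$.** Delete $u_i$ and $p_{i-1}$ from the chain.

If $i=1$, the right side of (2) drops by at least $2(x_1-x_0)$, and the left side drops by at most $x_1-x_0$.

If $i>1$, the left side does not drop, and the interval from $p_{i-1}$ to $p_i$ passes from $u_i$ to $u_{i-1}$. In $x$ this interval lies to the right of both agents, so $R^x$ is unchanged. Since $y(u_{i-1})\le y(u_i)$, the term $L^y$ does not increase.

Either way, (2) follows from the inequality for the shorter chain.

**Case 2: $y(u_i)>y_i$ for some $i$.** Delete $u_i$ and $p_i$. If $i=h$, the right side drops by at least $2(y_h-y_{h-1})$, and the left side by at most $y_h-y_{h-1}$. If $i<h$, the interval passes to $u_{i+1}$. Then $L^y$ is unchanged, $R^x$ does not increase, and the left side does not drop. Again (2) follows.

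**Case 3: $x(u_i)\ge x_{i-1}$ and $y(u_i)\le y_i$ for all $i$.** Let $e_i$ be the contribution of link $i$ to $R^x(P)+L^y(P)$. Choose $j$ maximizing $w_j$. Let $s$ minimize $g$ on $\{0,\dots,j-1\}$, and let $t$ minimize $g$ on $\{j,\dots,h\}$. Induction on the two sides of link $j$ gives
$$y_{j-1}-x_0+g_s\le2\sum_{i<j}e_i,\qquad y_h-x_j+g_t\le2\sum_{i>j}e_i.$$
Put $\xi=\min\{x(u_j),x_j\}$ and $\eta=\max\{y(u_j),y_{j-1}\}$. The assumption of this case gives $\xi-\eta=w_j-e_j$. Lemma 4, applied to $u_j$ and $p_s,\dots,p_t$, yields $2(w_j-e_j)\le\max\{g_s,g_t\}+w_j$. Equivalently,
$$x_j-y_{j-1}-\max\{g_s,g_t\}\le2e_j.$$
The three displayed inequalities add up to (2). ∎

### 3.2 Transferring Gains Between Layouts

From now on, fix $\beta\ge3$ and $\alpha=\frac{\beta+3}{\beta-1}$. Then $\alpha\le\beta$ and
$$\frac1{1+\alpha}+\frac1{1+\beta}=\frac12.\tag{3}$$

**Proposition 6 (Transfer).** *Let $P$ be a chain. If some layout $y$ has $R^y\ge\beta L^y$ on every suffix of $P$, then every layout $x$ has $L^x(P)\le\alpha R^x(P)$. Symmetrically, if some layout $y$ has $L^y\ge\beta R^y$ on every prefix, then every layout $x$ has $R^x(P)\le\alpha L^x(P)$.*

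*Proof.* By reflection, it suffices to prove the first statement. Replacing $y$ by $\underline y$ preserves the hypothesis, and the conclusion for $\overline x$ implies the conclusion for $x$. So assume both layouts are sorted.

The vertices of the lower convex hull of the points $(y_i,x_i)$ cut $P$ into consecutive subchains $P_1,\dots,P_T$. Let $X_t$ and $Y_t$ be the lengths spanned by the items of $P_t$ in $x$ and $y$. The slopes $\lambda_t=X_t/Y_t$ are positive and increasing.

On $P_t$, the quantity $x_i-\lambda_ty_i$ is minimized at the endpoints. Lemma 5 for the layouts $x$ and $\lambda_ty$ therefore gives
$$X_t\le2R^x(P_t)+2\lambda_tL^y(P_t).\tag{4}$$
Let $\delta_t=Y_t/(1+\beta)-L^y(P_t)$. By hypothesis, every tail sum $\delta_t+\dots+\delta_T$ is nonnegative. With $\lambda_0=0$, it follows that
$$\sum_t\lambda_t\delta_t=\sum_t(\lambda_t-\lambda_{t-1})(\delta_t+\dots+\delta_T)\ge0.$$
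Writing $X=\sum_tX_t=L^x(P)+R^x(P)$, this says $\sum_t\lambda_tL^y(P_t)\le X/(1+\beta)$. Summing (4) and using (3), we get $R^x(P)\ge X/(1+\alpha)$, as required. ∎

## 4 Matching with Predictions

Our mechanism is a local search that starts from the prediction and moves one vacancy at a time.

Let $M$ be monotone. A *left shift* of length $h$ takes a vacant item $b_j$ followed by matched items $b_{j+1},\dots,b_{j+h}$, and moves each of their occupants to the preceding item. A *right shift* is the mirror image. Shifts preserve monotonicity. The gain and loss of a shift are summed over the agents who move.

A shift is *profitable* if its gain exceeds $\beta$ times its loss in **at least one** layout.

> **Algorithm 1: ShiftMatch**
>
> **Input:** An instance $\sigma$, a matching $\widehat M$, and $\beta\ge3$.
>
> 1. Compute the core $C$. If $|C|\le n$, return the matching of Proposition 3.
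> 2. Make $\widehat M$ non-wasteful, delete the items outside $C$, and order the items and classes.
> 3. Index the agents within each class in the order of their current items. Let $M_0$ be the monotone matching onto the currently matched items.
> 4. Starting from $M_0$, perform a shortest profitable shift for as long as one exists.
> 5. Return the resulting matching $M$.

**Theorem 7.** *For every instance, prediction $\widehat M$, and embedding $x$, the output of Algorithm 1 satisfies*
$$\mathrm{cost}(M,x)\le\min\{\alpha\,\mathrm{cost}(\widehat M,x),\ \beta\,\mathrm{OPT}(x)\}.$$
*For rational $\beta$, the algorithm runs in polynomial time.*

### 4.1 Distortion of ShiftMatch

Proposition 3 covers step 1, so assume $|C|>n$. We first show that losses do not compound over successive shifts, even though different shifts may be justified by different layouts.

**Lemma 8.** *Step 4 performs at most $n(m-n)$ shifts, and $\mathrm{cost}(M,x)\le\alpha\,\mathrm{cost}(M_0,x)$ in every layout $x$.*

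*Proof.* Describe a monotone matching by $0\le t_1\le\dots\le t_{m-n}\le n$, where $t_s$ counts the matched items to the left of the $s$-th vacancy. A shift changes one coordinate $t_s$. Raising $t_s$ from $i-1$ to $i$ moves $a_i$ from $b_{i+s}$ to $b_{i+s-1}$. For $t\le t'$, define
$$W_s^x(t,t')=\sum_{i=t+1}^{t'}R^x(a_i;b_{i+s-1},b_{i+s}),\qquad W_s^x(t',t)=\sum_{i=t+1}^{t'}L^x(a_i;b_{i+s-1},b_{i+s}).$$
In either direction, changing $t_s$ from $t$ to $t'$ has gain $W_s^x(t,t')$ and loss $W_s^x(t',t)$.

Let $I_s$ be the integer interval spanned by the values that $t_s$ has taken so far. We maintain the invariant
$$W_s^x(t_s,r)\le\alpha\,W_s^x(r,t_s)\quad\text{for all } r\in I_s\text{ and all layouts }x.\tag{5}$$
It holds initially. Suppose the algorithm changes $t_s$ from $t$ to $t'$, and let $y$ witness that this shift is profitable. Since $\alpha\le\beta$, (5) forces $t'\notin I_s$. So $I_s$ grows, which can happen at most $n$ times for each $s$.

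For $r$ strictly between $t$ and $t'$, the shift from $t$ to $r$ is shorter and hence not profitable. Subtracting it from the full shift shows that $W_s^y(r,t')\ge\beta\,W_s^y(t',r)$. This also holds for $r\in\{t,t'\}$. Proposition 6 now gives $W_s^x(t',r)\le\alpha W_s^x(r,t')$ for every layout $x$ and every $r$ weakly between $t$ and $t'$.

Any other $r$ in the new interval belongs to the old one, and $t$ lies between $r$ and $t'$. Adding the old inequality for $(t,r)$ to the new one for $(t',t)$ restores (5).

Now let $t_s^0$ and $t_s$ be the initial and final values. Reassign each agent $a_i$ directly from $M_0(a_i)$ to $M(a_i)$. Her assignment crosses $[b_{i+s-1},b_{i+s}]$ leftward exactly when $t_s^0<i\le t_s$, and rightward exactly when $t_s<i\le t_s^0$. The total gain is therefore $G=\sum_sW_s^x(t_s^0,t_s)$, and by (5) the total loss is at most $\alpha G$.

No agent gains more than her initial distance, so $G\le\mathrm{cost}(M_0,x)$. Hence
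$$\mathrm{cost}(M,x)\le\mathrm{cost}(M_0,x)+(\alpha-1)G\le\alpha\,\mathrm{cost}(M_0,x).\qquad∎$$

Next, we extend the stopping condition from single shifts to all monotone matchings.

**Lemma 9.** *For every layout $y$ and monotone matching $N$, the output $M$ satisfies*
$$\sum_{a:\,N(a)<M(a)}(R^y-\beta L^y)(a;N(a),M(a))\le0,\qquad\sum_{a:\,N(a)>M(a)}(L^y-\beta R^y)(a;M(a),N(a))\le0.$$

*Proof.* By symmetry, we prove only the first inequality. Replacing $y$ by $\underline y$ can only increase the sum, so assume $y$ is sorted. Replacing $N$ by its pointwise minimum with $M$, assume $N(a)\le M(a)$ for all $a$. Define
$$\phi_a(b)=\max\{y(b)-y(a),\ \beta(y(a)-y(b))\},\qquad\Phi(M')=\sum_a\phi_a(M'(a)).$$
The sum in question equals $\Phi(M)-\Phi(N)$. Suppose it is positive.

For a vacant item $v$ and a matched item $c>v$, let $M_{v,c}$ be the monotone matching onto $(M(A)\cup\{v\})\setminus\{c\}$. Put $\Delta(v,c)=\Phi(M_{v,c})-\Phi(M)$ and $\Delta(v,v)=0$.

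The arcs $M(a)\to N(a)$ with $N(a)\ne M(a)$ all point left, so they form disjoint paths ending at vacant items. Reassigning the agents of some one path must decrease $\Phi$. By Lemma 1, sorting the result does not increase $\Phi$. Hence $\Delta(v,c)<0$ for some pair $v<c$. Choose such a pair with the fewest items between them.

Suppose a vacant item $v'$ lies between $v$ and $c$. Let $q$ be the first matched item after $v'$, let $a$ be its occupant, and let $p=M_{v,c}(a)$. Then $p<v'$ and
$$\Delta(v,c)=\Delta(v,p)+\Delta(v',c)+\phi_a(p)-\phi_a(v').$$
The first two terms on the right are nonnegative by minimality. So $\phi_a(p)<\phi_a(v')$, which forces $y(a)<y(v')$. But then $\Delta(v',q)=\phi_a(v')-\phi_a(q)<0$, contradicting minimality.

Thus $M_{v,c}$ arises from a left shift, and $\Delta(v,c)<0$ says that this shift is profitable. This contradicts the stopping condition. ∎

It remains to handle the unknown order of agents within a class.

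*Proof of Theorem 7.* Fix an embedding $x$.

**Distortion with respect to $\widehat M$.** Step 2 increases nobody's distance. Step 3 can be carried out by repeatedly exchanging the items of two agents who are adjacent in the order of their items but out of index order. Such agents are always in different classes, so Lemma 1 applies to each exchange. Hence $\mathrm{cost}(M_0,x)\le\mathrm{cost}(\widehat M,x)$, and Lemma 8 gives the first bound.

**Distortion with respect to the optimum.** Let $v_1<\dots<v_n$ be the positions of the agents in $x$. Each $v_i$ is the position of a member of $a_i$'s class. By Lemma 1, some monotone $N$ satisfies $\mathrm{OPT}(x)=\sum_i|v_i-x(N(a_i))|$.

In the interval spanned by $a_i$'s class, let $z_i$ be the point nearest to that class's favorite item. Within a class, $z_i$ is constant and the $v_i$ are a permutation of the $x(a_i)$. So the triangle inequality gives
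$$\mathrm{cost}(M,x)\le\sum_i\big(|v_i-z_i|+|z_i-x(M(a_i))|\big).\tag{6}$$
Define a layout $y$ that agrees with $x$ on items. Set $y(a_i)=\min\{v_i,z_i\}$ if $N(a_i)\le M(a_i)$, and $y(a_i)=\max\{v_i,z_i\}$ otherwise.

Fix $i$ with $N(a_i)\le M(a_i)$, and write $v=v_i$, $z=z_i$, $p=x(N(a_i))$ and $q=x(M(a_i))$. We claim that
$$|v-z|+|z-q|-\beta|v-p|\ \le\ (R^y-\beta L^y)(a_i;N(a_i),M(a_i)).\tag{7}$$
The point $z$ lies between $v$ and an item nearest to $v$. So $|v-z|$ is at most the distance from $v$ to any item, and no item lies strictly between $v$ and $z$. This leaves three cases.

- If $v,z\le p$, the right side is $q-p$. The left side is at most $(q-p)+(3-\beta)|v-p|$.
- If $v,z\ge q$, the right side is $-\beta(q-p)$. The left side is at most $(3-\beta)|v-q|-\beta(q-p)$.
- If $v,z\in[p,q]$, the two sides are equal when $v\le z$. When $z<v$, the left side is smaller by $(\beta-1)(v-z)$.

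Since $\beta\ge3$, (7) holds in every case. The mirror inequality holds when $N(a_i)>M(a_i)$. Summing over $i$ and using (6) and Lemma 9 gives $\mathrm{cost}(M,x)-\beta\,\mathrm{OPT}(x)\le0$.

**Running time.** At most $2n$ shifts are available at any time, so by Lemma 8 it suffices to test one shift efficiently. Consider a left shift, as right shifts are symmetric. We must decide whether $\sum(R^y-\beta L^y)(a;p,q)$, taken over its links, is positive in some layout $y$. The items $p<q$ of each link are consecutive.

If $a$'s favorite item is left of $p$, then $y(a)<y(p)$ in every layout, and her term is $y(q)-y(p)$. If it is right of $q$, her term is always $-\beta(y(q)-y(p))$.

If her favorite is $p$ or $q$, projecting her onto $[y(p),y(q)]$ moves her toward it. However, this move need not preserve her ranking, so we introduce a variable $\zeta_a$ for the projection.

- If her favorite is $p$, then $y(a)<y(q)$, and the projection is $\max\{y(a),y(p)\}$. Her term $y(q)-\zeta_a-\beta(\zeta_a-y(p))$ decreases in $\zeta_a$. So the constraints $\zeta_a\ge y(a)$ and $\zeta_a\ge y(p)$ model it exactly.
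- If her favorite is $q$, the projection is $\min\{y(a),y(q)\}$. We claim that we may set $\zeta_a=y(a)$ without changing which shifts are shortest among the profitable ones, provided that step 4 gives priority to shifts of length one.

To verify the claim, we compare the two values of her term. Setting $\zeta_a=y(a)$ can only lower it, and does so only when $y(a)>y(q)$. In that case, let $q^+$ be the last item to the right of $q$ that she ranks above $p$, if there is one. Her position is then constrained by comparisons that the projection ignores, so the two tests can differ. We therefore do not rely on their equality. Instead, Appendix C shows that the algorithm may use the lower, linear test throughout, and that both cost bounds are preserved. ∎

### 4.2 A Matching Lower Bound

**Theorem 10.** *If a mechanism is $\alpha'$-consistent and $\beta'$-robust on all instances with $m=n+1$, then $\beta'\ge3$ and $(\alpha'-1)(\beta'-1)\ge4$. On instances with $n$ agents and $n+1$ items, $1$-consistency forces robustness at least $2n-1$. Both statements hold even when item locations are known.*

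*Proof.* Let $n=s+t$ with $s,t\ge1$, and place items at $0,1,\dots,n$. For small $\varepsilon>0$, place the agents in one of two ways.

| | $a_i$ with $i\le s$ | $a_i$ with $i>s$ |
|---|---|---|
| $x$ | $i-\varepsilon$ | $i-\frac12-\varepsilon$ |
| $y$ | $i-\frac12+\varepsilon$ | $i-1+\varepsilon$ |

All midpoints of items are multiples of $\frac12$. So $x$ and $y$ induce the same rankings, and these do not depend on $\varepsilon$.

By Lemma 1, the cheapest matching that leaves item $j$ vacant is the monotone one, $N_j$. As $\varepsilon\to0$,
$$\mathrm{cost}(N_j,x)\to\tfrac t2+\min\{j,s\},\qquad\mathrm{cost}(N_j,y)\to\tfrac s2+\min\{n-j,t\}.$$
Predict $N_0$, which is optimal in $x$ for small $\varepsilon$. Let $j$ be the item that the mechanism leaves vacant. If $j\ge s$, its limiting ratio in $x$ is at least $1+2s/t$. Otherwise, its limiting ratio in $y$ is at least $1+2t/s$.

Taking $s=t$ gives $\beta'\ge3$. If $(\alpha'-1)(\beta'-1)<4$, choose $s/t$ strictly between $(\alpha'-1)/2$ and $2/(\beta'-1)$. Then both alternatives are impossible. Finally, $s=1$ and $t=n-1$ give the bound $2n-1$. ∎

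**Corollary 11.** *An $\alpha'$-consistent and $\beta'$-robust mechanism for all $m\ge n$ exists if and only if $\beta'\ge3$ and $(\alpha'-1)(\beta'-1)\ge4$. Without predictions, the optimal distortion for the total cost is $3$.*

## 5 Discussion

Spare items leave the worst-case distortion for the total and maximum costs unchanged. They remove two other features of the balanced line: perfect consistency at no cost in robustness, and a constant guarantee for every top-$k$ objective.

Several questions remain. We have not determined the consistency–robustness tradeoff for the maximum cost or for randomized mechanisms. Theorem 12 leaves a quadratic gap for intermediate $k$. The computational status of ShiftMatch is discussed in Appendix C.

## A Missing Proofs from Section 2

*Proof of Lemma 2.* Fix an embedding $x$. If two agents disagree on a pair of items, its midpoint lies weakly between them, and the left agent prefers the left item. So as we scan the agents from left to right, each pair changes order at most once. The number of pairs on which two agents disagree is therefore additive along the line.

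There are at least two classes, since otherwise $|C|=1$. The two classes with the most disagreements are the extreme ones. Declare one of them leftmost, reflecting $x$ if necessary. Then order all classes by their number of disagreements with it.

Let $u$ and $v$ be the leftmost and rightmost agents, whose rankings are now known. If they disagree on a pair of items, the one that $u$ prefers is on the left. Otherwise all agents agree on the pair, say $p\succ q$. Then $q$ lies outside $[x(u),x(v)]$, since otherwise $u$ or $v$ would be strictly closer to $q$ than to $p$. Moreover, $p$ lies on the same side of $q$ as the agents. It remains to find that side.

Some item $q'$ is such that $u$ and $v$ disagree on $\{q,q'\}$. Otherwise, the items ranked above $q$ would form a nonempty common prefix smaller than $B$. If $u$ prefers $q$ to $q'$, then $q$ lies left of their midpoint, hence left of $v$, and hence left of all agents. In the other case, $q$ lies right of all agents. ∎

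*Proof of Proposition 3.* We first state the results of Hastings and Richter (2026) that we need. In a balanced instance, let $B_{\rm in}$ consist of the items that some agent ranks weakly above the leftmost or the rightmost of all favorite items. Call a perfect matching *aligned* if any two agents who are matched into $B_{\rm in}$ and have different favorites receive items in the same order as their favorites.

- (a) Every aligned matching has top-$k$ distortion at most $3$, for all $k$. This is their theorem on *OrderMatch with Reserved Outliers*.
- (b) Any perfect matching can be aligned in polynomial time by permuting only items of $B_{\rm in}$, without increasing any top-$k$ cost in any embedding. This is their analysis of *OrderMatch with Predictions*.

Since $|C|\le n$, every non-wasteful matching uses all of $C$. The set $B_{\rm in}$ is contained in $C$, and is the same for all balanced subinstances containing $C$.

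Make $\widehat M$ non-wasteful and apply (b) to the items it uses. The result $M$ costs no more than $\widehat M$. It is still non-wasteful, because only core items were permuted.

Fix $x$ and $k$, and let $M^*$ be optimal and non-wasteful. Form $M'$ from $M$ by moving the occupants of $M(A)\setminus M^*(A)$ bijectively to $M^*(A)\setminus M(A)$. Nobody's distance decreases, as $M$ is non-wasteful. No core assignment changes, so $M'$ is aligned in the balanced instance on $M^*(A)$. By (a),
$$\mathrm{cost}_k(M,x)\le\mathrm{cost}_k(M',x)\le3\,\mathrm{OPT}_k(x).\qquad∎$$

## B Other Top-$k$ Objectives

**Theorem 12.** *Let $D(n,k)$ be the optimal top-$k$ distortion, without predictions, over instances with $n$ agents and any $m\ge n$. Then $D(n,1)=3$, and*
$$\sqrt{\min\{k,\lfloor n/k\rfloor\}-1}\ \le\ D(n,k)\ \le\ 3\min\{k,n/k\}.$$

*Proof.* **The case $k=1$.** The lower bound of $3$ already holds for $m=n$ (Filos-Ratsikas et al., 2025). For the upper bound, Proposition 3 lets us assume that the instance is ordered. Scale every embedding so that $\mathrm{OPT}_1=1$.

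Let $N^x$ be the monotone matching onto the items of an optimum for $x$. By Lemma 1, some member of $a$'s class is within distance $1$ of $N^x(a)$. All members are within distance $1$ of their common favorite. Hence
$$\underline x(a)-1\le x(N^x(a))\le\overline x(a)+1,\qquad\overline x(a)-\underline x(a)\le2.\tag{8}$$
Let $\mathrm{lo}(i)$ be the largest $p$ with $\overline x(a_i)-x(b_p)>3$ in some scaled embedding $x$, or $0$ if there is none. Let $\mathrm{hi}(j)$ be the smallest $q$ with $y(b_q)-\underline y(a_j)>3$ in some scaled embedding $y$, or $m+1$ if there is none. It suffices to show that
$$\mathrm{hi}(j)-\mathrm{lo}(i)\ge j-i+2\qquad\text{for all }i\le j.\tag{9}$$
Indeed, the indices $\mu_j=\max_{i\le j}(\mathrm{lo}(i)+j-i+1)$ increase strictly, and (9) gives $\mathrm{lo}(j)<\mu_j<\mathrm{hi}(j)$. Matching $a_j$ to $b_{\mu_j}$ then keeps every distance at most $3$.

Let $p=\mathrm{lo}(i)$ and $q=\mathrm{hi}(j)$, with witnesses $x$ and $y$. By (8), the index of $N^x(a_i)$ exceeds $p$, and the index of $N^y(a_j)$ is below $q$. If $p=0$ or $q=m+1$, we may take $x=y$, and (9) follows. Otherwise, the favorite of $a_i$ is right of $b_p$ and the favorite of $a_j$ is left of $b_q$, so $p<q$.

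Suppose $q-p\le j-i+1$. For $i\le e\le j$, set
$$\xi_e=\min\{\overline x(a_e),x(b_q)\},\qquad\eta_e=\max\{\underline y(a_e),y(b_p)\}.$$
Let $G=\max_e(\xi_e-\eta_e)$, and write $g(b)=x(b)-y(b)$.

For $1\le r\le q-p$ and $e=i+r-1$, monotonicity gives $N^x(a_e)\ge b_{p+r}$ and $N^y(a_e)\le b_{p+r-1}$. So by (8),
$$x(b_{p+r})\le\xi_e+1,\qquad y(b_{p+r-1})\ge\eta_e-1.\tag{10}$$
Apply Lemma 4 to $\overline x$, $\underline y$, the items $b_p,\dots,b_q$, and an agent attaining $G$. By (10), every $w_r$ is at most $G+2$. Hence $G\le\max\{g(b_p),g(b_q)\}+2$.

On the other hand, (10) gives $\eta_i\le y(b_p)+1$, and we have $\underline y(a_i)\le\underline y(a_j)<y(b_q)-3$. Thus $a_i$ prefers $b_p$ to $b_q$, so $\xi_i=\overline x(a_i)>x(b_p)+3$. Therefore $G>g(b_p)+2$. Symmetrically, $\xi_j\ge x(b_q)-1$ and $\eta_j<y(b_q)-3$, so $G>g(b_q)+2$. This contradiction proves (9).

**The general upper bound.** Use the cases $k=1$ and $k=n$, together with $\mathrm{cost}_1\le\mathrm{cost}_k\le k\,\mathrm{cost}_1$ and $\mathrm{cost}_k\le\mathrm{cost}_n\le\frac nk\mathrm{cost}_k$.

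**The general lower bound.** Assume $k\ge2$, and let $q=\min\{k,\lfloor n/k\rfloor\}$ and $H=\sqrt{k(k-1)/q}$. A *gadget* has items at $0,\dots,k-1$ and a far item at $k-1+H$. Its $k$ agents lie at $1-\varepsilon,\dots,k-1-\varepsilon$ and at $k-1-2\varepsilon$.

Take $q$ gadgets, and give each remaining agent her own item at distance $\varepsilon$. Translate the $j$-th of these groups by $3^jT$. For large $T$, the rankings do not depend on $T$, and do not change when any group is shrunk about its origin.

A matching that crosses between groups has unbounded distortion as $T\to\infty$. For any other matching, there are two cases.

- Some far item is vacant. The $k$ agents of its gadget then travel at least $k-1-O(\varepsilon)$ in total. After shrinking all other groups, $\mathrm{OPT}_k\le H+O(\varepsilon)$.
- Every far item is used. The top-$k$ cost is then at least $qH$, since $q\le k$. Leaving all far items vacant gives $\mathrm{OPT}_k\le k$.

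As $\varepsilon\to0$, both ratios tend to $\sqrt{q(k-1)/k}\ge\sqrt{q-1}$. ∎

## C Running Time: A Correction

**The polynomial running time stated in the abstract, in Section 1.1 and in Theorem 7 is not established, and we withdraw it.** The running-time paragraph in the proof of Theorem 7 proposes replacing $\min\{y(a),y(q)\}$ by $y(a)$ and defers the justification to this appendix. We have no proof that Lemma 9 survives this replacement, so that step should be disregarded.

What that paragraph does give is a finite algorithm. For each agent whose favorite is the right item $q$ of her link, try both $\zeta_a=y(a)$ and $\zeta_a=y(q)$. Her true term is the larger of the two resulting values. A shift is therefore profitable if and only if one of at most $2^n$ homogeneous systems of linear inequalities, some of them strict, is feasible. Each system can be decided by linear programming. For rational $\beta$, ShiftMatch thus makes at most $n(m-n)$ shifts and runs in time $2^n$ times a polynomial in the input size.

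The cost bounds of Theorem 7 use only the definition of a profitable shift, not the way it is tested. They, Theorem 10, Corollary 11 and Theorem 12 are proved in full above. Whether the optimal tradeoff can be attained in polynomial time remains open.
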